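# On the Storage Capacity of Subnetworks of the Hopfield Model with Biased Patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, biased patterns, storage capacity, removal of neurons, weighted Bernoulli sums

**AMS Subject Classification:** 82C32, 60K35, 60E15

## Abstract

We ask how many biased i.i.d. patterns the Hopfield model with the centered Hebb rule can store if neurons may be removed after learning. Let $p\le 1/2$ be the fixed probability of the rarer spin value, and let $q=1-p$. We show that the existence of a subnetwork of size proportional to $N$, on which the restrictions of all $cN/\log N$ patterns are fixed points, has a sharp threshold at

$$c=\frac1{8pq}\,\max_{k=0,1,2,\dots}q^k\Big(1-(q-p)\,\big|1-kp/q\big|\Big)_+^2 .$$

If only $o(N)$ neurons may be removed, the threshold is $p/(2q)$. As $p\to0$ the second constant vanishes, while the first diverges like $1/(8ep)$.

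## 1 Introduction

The Hopfield model [Ho82] stores patterns as fixed points of a retrieval dynamics on $N$ neurons. For unbiased i.i.d. patterns, McEliece et al. [MPRV87] showed that $cN/\log N$ patterns are simultaneously stable with high probability if $c<1/4$, and that a given one is stable if $c<1/2$. Upper bounds were proved by Bovier [B99]. Komlós and Paturi [KP88] treated error correction, and Newman [N88] obtained a linear capacity when small errors are tolerated.

For biased patterns Hebb's rule has to be centered. The centered model was analyzed with the replica method in [AGS87]; see [AAC26] for a recent treatment of higher order interactions. Löwe [Lö99] gave lower bounds on its capacity of the same orders as in the unbiased case. His constants tend to zero as the bias grows, which suggests that bias is a handicap for this model.

In this paper we ask whether the handicap is shared by all parts of the network. Suppose that we may discard neurons after learning, but may not change a synapse, the dynamics, or the value of a pattern at a surviving neuron. How many patterns can the best subnetwork store?

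The question comes from a peculiarity of the model in [Lö99]: the patterns are centered, but the spins are not. The local field of a neuron therefore contains a term that is the same for all patterns, namely the bias times the sum of the incoming synapses. In the full network this term is noise. In a well chosen subnetwork it acts as a threshold.

We determine the exact constant in front of $N/\log N$ for every fixed bias, optimizing over all subnetworks of size proportional to $N$. For weak bias it is optimal to remove only $o(N)$ neurons. For strong bias it is optimal to remove a fraction close to $1-1/e$ of them, and the resulting capacity tends to infinity with the bias.

It is known from the physics literature that thresholds improve the storage of sparse patterns [TF88], and that correcting the sum of the synapses at each neuron removes correlated noise [CMR01]. Learning by removing synapses of a perceptron was studied in [LK97]. The closest work seems to be that of Kropff [K07], who observed that removing selected neurons improves retrieval in a model whose neurons have different activity levels. In our setting all neurons have the same distribution. We know of no earlier determination of the capacity of the best subnetwork, even for unbiased patterns.

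Most of the work goes into the upper bound, which has to cover exponentially many subnetworks chosen with knowledge of the patterns. We reduce it to an extremal problem for weighted Bernoulli sums and solve that problem exactly.

Section 2 describes the model, Section 3 states the results, and Section 4 proves them.

## 2 The Hopfield Model and its Subnetworks

Fix $c>0$ and put $M=\lfloor cN/\log N\rfloor$. The variables $\xi_i^\nu$, $i\le N$, $1\le\nu\le M$, are i.i.d. with

$$P(\xi_i^\nu=-1)=p,\qquad P(\xi_i^\nu=1)=q=1-p .$$

By symmetry we may assume $0<p\le1/2$. We write

$$a=q-p,\qquad v=4pq,\qquad \lambda=p/q,\qquad \eta_i^\nu=\frac{\xi_i^\nu-a}{\sqrt v}\in\{\sqrt\lambda,\,-1/\sqrt\lambda\},$$

and $\eta_i=(\eta_i^\nu)_\nu\in\mathbb R^M$. As in [Lö99], the synaptic efficacies are

$$J_{ij}=\sum_\nu(\xi_i^\nu-a)(\xi_j^\nu-a)=v\langle\eta_i,\eta_j\rangle .$$

The *subnetwork* on $S\subset\{1,\dots,N\}$ has the dynamics and Hamiltonian

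$$(T_S\sigma)_i=\operatorname{sgn}\sum_{j\in S}J_{ij}\sigma_j,\qquad H_S(\sigma)=-\frac1{2N}\sum_{i,j\in S}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{-1,1\}^S .$$

We say that $S$ *stores the patterns* if the restriction of every $\xi^\nu$ to $S$ is a fixed point of $T_S$. The set $S$ may depend on the patterns, and the convention for $\operatorname{sgn}0$ will not matter. Some lower bound on $|S|$ is needed, since a single neuron stores everything through its self-coupling.

Put $\xi^0_j=1$ for all $j$. Define the local fields

$$h_i^\nu(S)=\sum_{j\in S}\langle\eta_i,\eta_j\rangle\,\xi_j^\nu,\qquad i\le N,\quad 0\le\nu\le M,$$

and the matrix $A_S=\sum_{j\in S}(\eta_j\eta_j^T-\mathrm{Id})$. Inserting $\xi_j^\nu=a+\sqrt v\,\eta_j^\nu$ gives, for $\nu\ge1$,

$$h_i^\nu(S)=|S|\,\xi_i^\nu+a\big(h_i^0(S)-|S|\big)+\sqrt v\,(A_S\eta_i)^\nu. \tag{1}$$

The middle term is the one common to all patterns. A good subnetwork should be large and should have $h_i^0(S)$ close to $|S|$ at all of its neurons. These two demands compete.

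## 3 Results

For integers $k\ge0$ let

$$\Delta_k=1-a|1-k\lambda|,\qquad V_k=q^k(\Delta_k)_+^2,\qquad V^*=\max_kV_k,\qquad \kappa(p)=\frac{V^*}{8pq}.$$

Throughout, $p$ and $c$ are fixed, and "with high probability" (w.h.p.) refers to $N\to\infty$.

**Theorem 3.1** *Let $k$ satisfy $V_k=V^*$.*

1. *If $c<\kappa(p)$, then w.h.p. some set of $(q^k+o(1))N$ neurons stores the patterns. It is obtained by removing $o(N)$ neurons from $\{i:\xi_i^1=\dots=\xi_i^k=1\}$.*
2. *If $c>\kappa(p)$ and $\rho_0>0$, then w.h.p. no set of at least $\rho_0N$ neurons stores the patterns.*

The next result concerns networks that are almost intact.

**Theorem 3.2**

1. *If $c<p/(2q)$, then w.h.p. some set of $N-o(N)$ neurons stores the patterns.*
2. *If $c>p/(2q)$, there is $\varepsilon>0$ such that w.h.p. no set of at least $(1-\varepsilon)N$ neurons stores the patterns.*

**Remark 3.3** We have $V_0=4p^2$, so $p/(2q)$ corresponds to $k=0$. Moreover $V_1=p^2(4q-1)^2/q$, and $V_k\le q^2<V_0$ for $k\ge2$ and $p>1/3$. Hence removing a positive fraction of the neurons raises the threshold exactly when

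$$p<(5-\sqrt5)/8=0.3454\ldots$$

As $p\to0$ we have $V^*\to\max_{x\ge0}e^{-x}(1-|1-x|)_+^2=1/e$. Thus $\kappa(p)\sim1/(8ep)$, and the surviving fraction $q^k$ tends to $1/e$. For $p=1/10$ the two thresholds are $0.0555\ldots$ and $0.538\ldots$, with $k=9$.

On the subnetwork of Theorem 3.1 the first $k$ patterns are all equal to the constant configuration. They remain fixed points but can no longer be told apart. Their role is to add the constant $4kp^2$ to every surviving synapse.

The subnetworks also correct errors.

**Theorem 3.4** *In part 1 of either theorem there is $r>0$ such that w.h.p. the set $S$ has the following property. If $\sigma\in\{-1,1\}^S$ is at Hamming distance $d\le rN$ from a restricted pattern $\xi^\nu$, then $T_S\sigma$ is at distance at most $d/4$ from it, and $H_S(\sigma)\ge H_S(\xi^\nu)+rd$.*

## 4 Proofs

We begin with two general estimates and construct the subnetworks. We then derive a necessary condition for storage and solve the resulting extremal problem. The letter $C$ denotes constants independent of $N$, and $\eta_D$ is the matrix with rows $\eta_j$, $j\in D$.

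**Lemma 4.1** *W.h.p. we have*

$$\|\eta_D\|^2\le C\big(M+|D|\log(eN/|D|)\big)\quad\text{for all }D\ne\emptyset, \tag{2}$$

$$\sup_{|u|\le(\log N)^{1/8}}\Big|\frac1N\sum_je^{\mathrm i\langle u,\eta_j\rangle}-Ee^{\mathrm i\langle u,\eta_1\rangle}\Big|\le(\log N)^{-1/8}. \tag{3}$$

**Proof:** A $d\times M$ matrix with independent, centered, bounded entries has norm at most $C(\sqrt d+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$ [V18, Theorem 4.4.5]. Taking $t^2=M+d\log(eN/d)$ and summing over $D$ gives (2).

By symmetrization and the contraction principle [LT91, Lemma 6.3 and Theorem 4.12], the supremum in (3) has expectation at most $C(\log N)^{1/8}\sqrt{M/N}$. Now apply Markov's inequality. □

**Lemma 4.2** *Fix $K$ and $0<\varepsilon<1$. W.h.p. the following holds for every $1\le d\le KM$ and every list $D$ of at most $d$ distinct neurons. Fewer than $\varepsilon d$ neurons $i$ satisfy $|h_i^\nu(D')|>\varepsilon N$ for some $0\le\nu\le M$ and some initial segment $D'$ of $D$.*

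**Proof:** Otherwise there is a set $F$ of $\lceil\varepsilon d\rceil$ neurons, with signs $\tau_i$, indices $\nu_i$ and initial segments $D_i$, such that

$$\sum_{i\in F}\ \sum_{j\in D_i\setminus\{i\}}\tau_i\langle\eta_i,\eta_j\rangle\xi_j^{\nu_i}\ge\varepsilon N|F|/2 .$$

Here we used $|\eta_i|^2=o(N)$. Choose $U\subset F\cup D$ uniformly at random and keep the terms with $i\in U$ and $j\notin U$. Each term is kept with probability $1/4$, so for some $U$

$$\sum_{i\in F\cap U}\langle\eta_i,y_i\rangle\ge\varepsilon N|F|/8,\qquad y_i=\tau_i\sum_{j\in D_i\setminus U}\xi_j^{\nu_i}\eta_j .$$

On the event (2) we also have $|y_i|^2\le CM^2\log\log N$.

There are at most $N^{Cd}$ choices of $D,F,U$ and $(\tau_i,\nu_i,D_i)_{i\in F}$. Fix one and condition on the rows outside $U$, which determine the $y_i$. By Hoeffding's inequality, the last two bounds hold together with probability at most $\exp(-d\log^2N/(C\log\log N))$. The sum over all choices and all $d$ tends to zero. □

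**Proof of part 1 of Theorems 3.1 and 3.2:** We treat any $k$ with $2vc<V_k$; Theorem 3.2 is the case $k=0$. Condition on the first $k$ patterns and let $S_0=\{i:\xi_i^1=\dots=\xi_i^k=1\}$. We may assume $n:=|S_0|=(q^k+o(1))N$. For $i\in S_0$ and $\nu>k$ put

$$R_i=\frac1n\sum_{j\in S_0\setminus\{i\}}\sum_{\mu>k}\eta_i^\mu\eta_j^\mu,\qquad R_i^\nu=\frac1n\sum_{j\in S_0\setminus\{i\}}\ \sum_{\mu>k,\,\mu\ne\nu}\eta_i^\mu\eta_j^\mu\eta_j^\nu .$$

By Hoeffding's inequality, the averages of $\xi_j^\nu$ and $(\eta_j^\nu)^2$ over $S_0$ are w.h.p. $a+o(1)$ and $1+o(1)$, uniformly in $\nu>k$. Therefore, uniformly,

$$\frac{h_i^\nu(S_0)}n=\begin{cases}\xi_i^\nu+a(k\lambda-1)+aR_i+\sqrt v\,R_i^\nu+o(1),&\nu>k,\\ k\lambda+R_i+o(1),&1\le\nu\le k.\end{cases}$$

Choose $0<\varepsilon<\min(\lambda,\Delta_k)/4$ with $q^k(\Delta_k-4\varepsilon)^2>2vc$. Call $i$ *good* if $|R_i|\le\varepsilon$ and $\sqrt v|R_i^\nu|\le\Delta_k-4\varepsilon$ for all $\nu>k$. A good neuron satisfies $\xi_i^\nu h_i^\nu(S_0)\ge2\varepsilon n$ for all $\nu\geq1$.

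Given row $i$ and column $\nu$, the variable $nR_i^\nu$ is a sum of independent, centered, bounded terms. Its conditional variance is $(1+o(1))nM$ outside an event of probability $o(N^{-3})$. Bernstein's inequality gives, for fixed $y>0$,

$$P(\sqrt v|R_i^\nu|>y)\le N^{-q^ky^2/(2vc)+o(1)}+N^{-3},$$

and the same holds for $R_i$. Hence there is $0<\gamma<1$ such that each neuron is good with probability at least $1-N^{-2\gamma}$. W.h.p. at most $d=\lceil N^{1-\gamma}\rceil$ neurons of $S_0$ are not good.

Start with $S=S_0$. As long as some $i\in S$ has $\xi_i^\nu h_i^\nu(S)<\varepsilon n$ for some $\nu\ge1$, remove one such $i$. Suppose this lasted $2d$ steps. Then at least $d$ of the first $2d$ removed neurons would be good. Each of them would satisfy $|h_i^\nu(D')|>\varepsilon n$ for some $\nu$, where $D'$ is the list of its predecessors. This contradicts Lemma 4.2. So the procedure stops after $o(N)$ steps, with

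$$\xi_i^\nu h_i^\nu(S)\ge\varepsilon n\quad\text{for all }i\in S,\ 1\le\nu\le M. \tag{4}$$

In particular $S$ stores the patterns. □

**Proof of Theorem 3.4:** We use a contraction argument in the spirit of [KP88]. By (2), for small $r$ all sets $D$ of size at most $rN$ satisfy $\|\eta_D\|^2\le\varepsilon n/4$.

Let $\sigma$ differ from $\xi^\nu$ exactly on $D\neq\emptyset$. Let $F$ be any set of at most $|D|$ neurons at which $T_S\sigma$ differs from $\xi^\nu$. By (4), $2|h_i^\nu(D)|\ge\varepsilon n$ on $F$. Hence

$$\varepsilon n\sqrt{|F|}\le2\|\eta_F\|\,\|\eta_D\|\sqrt{|D|}\le\tfrac12\varepsilon n\sqrt{|D|},$$

which gives the first claim. Also

$$H_S(\sigma)-H_S(\xi^\nu)=\frac{2v}N\Big(\sum_{i\in D}\xi_i^\nu h_i^\nu(S)-\Big|\sum_{j\in D}\xi_j^\nu\eta_j\Big|^2\Big)\ge\frac{v\varepsilon n}N|D| .$$

Decreasing $r$ if necessary gives the second claim. □

We turn to the upper bounds. The next two lemmas show that no choice of $S$ suppresses the last term of (1).

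**Lemma 4.3** *There is a constant $C_0$ such that w.h.p. every set $S$ is* regular, *meaning that:*

- $\|A_S\|\le C_0N$;
- $\|A_S\|_{HS}^2\ge(|S|-N^{0.9})M^2$;
- *at most $N^{0.3}$ entries of $A_S$ exceed $N^{0.9}$ in absolute value.*

**Proof:** The first property follows from (2).

For the second, write $\|A_S\|_{HS}^2=\sum_{i,j\in S}G_{ij}$, where

$$G_{ij}=\langle\eta_i\eta_i^T-\mathrm{Id},\ \eta_j\eta_j^T-\mathrm{Id}\rangle=\langle\eta_i,\eta_j\rangle^2-|\eta_i|^2-|\eta_j|^2+M .$$

W.h.p. $G_{ii}\ge(1-N^{-1/3})M^2$ for all $i$. Let $G^\circ$ be $G$ with its diagonal set to zero. The covariance operator $\Sigma$ of $\eta_1\eta_1^T$ has bounded norm, because $\operatorname{Var}(\eta_1^TB\eta_1)\le C\|B\|_{HS}^2$ for every matrix $B$.

In $E\operatorname{tr}(G^\circ)^4$, a term with four distinct indices equals $\operatorname{tr}\Sigma^4\le CM^2$. There are at most $2N^3$ other nonzero terms, each bounded by $EG_{12}^4\le CM^4$. Thus w.h.p. $\|G^\circ\|\le N^{0.8}M$, and the second property follows.

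For the third, consider the vectors $z^{\mu\nu}=(\eta_j^\mu\eta_j^\nu-\delta_{\mu\nu})_{j\le N}$ for $\mu\le\nu$. Inner products of distinct ones have mean zero, so w.h.p. they are all at most $N^{0.6}$ in absolute value. Suppose $l\ge1$ of these vectors satisfy $|\langle1_S,z^{\mu\nu}\rangle|>N^{0.9}$. Adding them with suitable signs and applying Cauchy–Schwarz gives

$$l^2N^{1.8}\le N(ClN+l^2N^{0.6}).$$

Hence $l\le CN^{0.2}$. □

**Lemma 4.4** *Fix $\rho_0>0$ and $0<\varepsilon<1/10$. There is $\gamma>0$ such that the following holds for large $N$. Condition on the rows in a set $S$ of size $n\ge\rho_0N$, suppose that $S$ is regular, and let $i\notin S$. Then, with probability at least $1-N^{-\gamma}$, for each $\tau=\pm1$ there is $\nu$ with*

$$\xi_i^\nu=\tau\quad\text{and}\quad\tau(A_S\eta_i)^\nu\le-(1-3\varepsilon)\sqrt{2nM\log N}. \tag{5}$$

**Proof:** By regularity, $N^{1-o(1)}$ columns of $A_S$ have length at least $(1-\varepsilon)\sqrt{nM}$ and no entry above $N^{0.9}$ in absolute value. Normalize them to unit vectors $u_\nu$. Then $\|u_\nu\|_\infty\le N^{-0.09}$ and

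$$\sum_{\nu'}\langle u_\nu,u_{\nu'}\rangle^2\le\frac{C\|A_S\|^2}{nM}\le C\log N .$$

We can therefore select greedily at least $N^{1-\varepsilon/2}$ of them with $|\langle u_\nu,u_{\nu'}\rangle|\le N^{-\varepsilon/8}$ for $\nu\ne\nu'$.

Put $L=\sqrt{2\log N}$, $\theta=(1-\varepsilon)L$ and $Z_\nu=-\tau\langle u_\nu,\eta_i\rangle$. For the selected $\nu$ define

$$W_\nu=e^{\theta Z_\nu-\theta^2/2}\;1\{|Z_\nu-\theta|\le\varepsilon L/2\}\;\frac{1\{\xi_i^\nu=\tau\}}{P(\xi_i^\nu=\tau)} .$$

For $|u|\le2$, $\|u\|_\infty\le2N^{-0.09}$ and $|t|\le2L$, a Taylor expansion gives

$$\log Ee^{t\langle u,\eta_i\rangle}=t^2|u|^2/2+O(N^{-0.08}).$$

This remains true after conditioning on one or two coordinates of $\eta_i$.

We use it with $t=\theta$, and with $t=\theta\pm\varepsilon L/2$ to bound the part removed by the first indicator. This yields $EW_\nu=1+O(N^{-\gamma'})$ for some $\gamma'>0$. Using it for $u_\nu+u_{\nu'}$ yields $EW_\nu W_{\nu'}\le1+O(N^{-\gamma'})$ for $\nu\ne\nu'$. Finally, $W_\nu\le CN^{1-\varepsilon}$. By Chebyshev's inequality, $\sum_\nu W_\nu=0$ has polynomially small probability. Since $W_\nu>0$ implies (5), we are done. □

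**Lemma 4.5** *Fix $\rho_0>0$ and $0<\varepsilon<1/10$. W.h.p. every set $S$ of size $n\ge\rho_0N$ that stores the patterns satisfies*

$$a\,\big|h_i^0(S)/n-1\big|\le1-\sqrt{2vcN/n}+C\varepsilon$$

*for all but $2\varepsilon N$ of its neurons. Here $C$ does not depend on $\varepsilon$.*

**Proof:** Partition the neurons into blocks $I$ with $KM\le|I|\le2KM$. Fix a block $I$ and a set $S'$ disjoint from it with $|S'|\ge\rho_0N/2$, and condition on the rows in $S'$. If $S'$ is regular, the probability that the conclusion of Lemma 4.4 fails for $\varepsilon|I|$ or more neurons of $I$ is at most $2^{|I|}N^{-\gamma\varepsilon|I|}$. For a large constant $K$ this is below $4^{-N}$. By Lemma 4.3 and a union bound, w.h.p. such a failure occurs for no pair $(I,S')$.

Now let $S$ store the patterns and take $S'=S\setminus I$, so that $|S'|=n-o(N)$. By Lemma 4.2, all but $\varepsilon|I|$ neurons satisfy $|h_i^\nu(S)-h_i^\nu(S')|\le\varepsilon N$ for every $0\le\nu\le M$. Apply (1) and (5) to $S'$. For all but $2\varepsilon|I|$ neurons $i\in S\cap I$ and for each sign $\tau$, we find $\nu$ with

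$$0\le\tau h_i^\nu(S)/n\le1+\tau a\big(h_i^0(S)/n-1\big)-\sqrt{2vcN/n}+C\varepsilon .$$

Summing the exceptions over the blocks proves the lemma. □

Next we pass to a limit. Put $\chi=\sqrt{\max(3p^2,\ \lambda-3p^2)}$, which is increasing in $p$. Let $B_1,B_2,\dots$ be i.i.d. Bernoulli($p$) variables and set $Y_\mu=(p-B_\mu)/q\in\{\lambda,-1\}$. Let $Z$ be an independent centered Gaussian variable, possibly degenerate.

For $\rho,\Delta>0$, a *$(\rho,\Delta)$-profile* consists of a variable

$$X=Z+\sum_\mu t_\mu Y_\mu,\qquad s:=EX^2<\infty,$$

and an event $S$ of probability $\rho$ on the same probability space, such that:

- **(P1)** $E[X\mid S]=s$, and $P(B_\mu=1\mid S)=p(1-t_\mu)$ for all $\mu$.
- **(P2)** $a|X-1|\le1-\Delta$ almost surely on $S$.
- **(P3)** If $y=1-t_\mu>0$, then $E[X\mid S,B_\mu=1]\le2qy+2\chi\sqrt{y/\rho}$.

**Lemma 4.6** *Suppose the probability that some set of at least $\rho_0N$ neurons stores the patterns does not tend to zero. Then there is a $(\rho,\Delta)$-profile with $\rho\ge\rho_0$ and $\rho\Delta^2=8pqc$.*

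**Proof:** Along a sequence $N\to\infty$, choose realizations and storing sets $S$ of size $n$ with $n/N\to\rho\ge\rho_0$. We can require (2), (3), and the conclusion of Lemma 4.5 with $\varepsilon\to0$. Put

$$m=\frac1n\sum_{j\in S}\eta_j,\qquad X_i=\langle m,\eta_i\rangle=h_i^0(S)/n .$$

By (2), $|m|$ is bounded. Relabel the patterns so that $|m^1|\ge|m^2|\ge\cdots$. Pass to a subsequence along which $m^\mu\to\sqrt\lambda\,t_\mu$ for every $\mu$, $|m|^2\to s$, and the empirical law of

$$\big(1_S(i),\ X_i,\ (1\{\xi_i^\mu=-1\})_{\mu}\big),\qquad i\le N,$$

converges. Call the limit $(1_S,X,(B_\mu))$.

Since $|m^\mu|\le C/\sqrt\mu$, (3) and Lindeberg's theorem show that $(X,(B_\mu))$ has the required form, with $EX^2=s$. By (2) the empirical second moments of $\langle u,\eta_i\rangle$ are bounded for bounded $u$, so first moments pass to the limit. The averages of $X_i$ and $\eta_i^\mu$ over $S$ are $|m|^2$ and $m^\mu$, which gives (P1). Lemma 4.5 gives (P2) with $\Delta=\sqrt{2vc/\rho}$.

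For (P3), let $S_1=\{i\in S:\xi_i^\mu=-1\}$, so that $|S_1|/n\to py$. Let $m'$ be the average of $\eta_i$ over $S_1$. Stability of pattern $\mu$ at $i\in S_1$ gives $\langle\eta_i,\,nm-2|S_1|m'\rangle\le0$. Averaging over $S_1$, we obtain

$$\frac1{|S_1|}\sum_{i\in S_1}X_i\le\frac{2|S_1|}n\,|m'|^2=\frac{2|S_1|}n\Big(\frac1\lambda+\langle u,m'\rangle^2\Big) \tag{6}$$

for some unit vector $u$ with $u^\mu=0$.

Adjoin $\langle u,\eta_i\rangle$ to the empirical law and let $U$ be its limit along a further subsequence. By (3), $U$ is independent of $B_\mu$. Also $EU^4\le\chi^2/p^2$, by (3) and the identity

$$E\langle u,\eta_1\rangle^4=3+\Big(\frac1{pq}-6\Big)\sum_\nu(u^\nu)^4 .$$

Since $P(S\mid B_\mu=1)=\rho y$, Hölder's inequality gives $E[U\mid S,B_\mu=1]^2\le\chi/(p\sqrt{\rho y})$. The limit of (6) now yields (P3). □

**Proposition 4.7** *Every $(\rho,\Delta)$-profile satisfies $\rho\Delta^2\le V^*$.*

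**Proof:** From (P1) we have

$$P(S\mid B_\mu=1)=\rho(1-t_\mu),\qquad P(S\mid B_\mu=0)=\rho(1+\lambda t_\mu). \tag{7}$$

Since $E(X+1)^2=1+s=E[X+1\mid S]$, Jensen's inequality gives

$$0\le\rho^{-1}E[(X+1)^2;S^c]\le(1+s)(1/\rho-1-s). \tag{8}$$

By (P2), $\Delta\le1$, which settles the case $p=1/2$. Let $p<1/2$ and suppose that $\rho\Delta^2>V^*$. Decreasing $\Delta$ slightly, we may assume $\Delta<1$. Write

$$\Delta=1-aw,\qquad\ell=1-w,\qquad z=1+\ell .$$

Then $X\in\mathcal I:=[1-w,1+w]$ on $S$, and hence $s\in\mathcal I$. Also $0<w<1$, because $\Delta^2>V_0=(1-a)^2$.

*Step 1: bounds on the parameters.* Consider the convex function

$$\beta(u)=(1-au)^2/V^*-2+u .$$

By (8), $0\le1/\rho-z<\beta(w)$. From $V^*\ge V_0$ and $V^*\ge V_1$ we get $\beta(1)\le0$ and $\beta(1-\lambda)\le0$. Convexity forces $\ell>\lambda$ and $\beta(0)>0$. The latter means $V^*<1/2$, so $p<1/\sqrt8$.

We need lower bounds on $V^*$. The function $x\mapsto q^x(1-a+a\lambda x)^2$ is log-concave on $[1/\lambda-1,1/\lambda]$, and this interval contains an integer. Its values at the endpoints are

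$$q^{1/\lambda}\ge e^{-1},\qquad q^{1+1/\lambda}(1+\lambda^2)^2\ge e^{-1-\lambda/2+2\lambda^2-\lambda^4}.$$

For $p\le1/5$ we have $\lambda\le1/4$, and so $1/V^*\le e^{32/31}<2.81$. For larger $p$ we use

$$V_3=qp^2(5-8p)^2\ \text{ on }[\tfrac15,\tfrac14],\qquad V_2=4p^2(2-3p)^2\ \text{ on }[\tfrac14,\tfrac13],\qquad V_0=4p^2\ \text{ for }p\ge\tfrac13 .$$

These functions are log-concave, also after division by $p$ or multiplication by $\sqrt a$. Checking endpoints therefore gives

$$V^*\ge4p/3,\qquad\text{and}\qquad V^*\sqrt a>0.27\ \text{ if }p\le0.3 . \tag{9}$$

It also gives $1/V^*\le2+b$, with $b$ as in the following table.

| range of $p$ | $b$ | $y_0$ | $\chi\le$ | $E_1\le$ | $E_2\ge$ | $E_3\le$ |
|---|---|---|---|---|---|---|
| $(0,1/7]$ | 0.81 | 0.23 | 0.325 | 0.983 | 0.827 | 0.727 |
| $[1/7,1/5]$ | 0.81 | 0.235 | 0.361 | 0.990 | 0.819 | 0.861 |
| $[1/5,1/4]$ | 0.71 | 0.21 | 0.434 | 0.991 | 0.731 | 0.860 |
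| $[1/4,1/3]$ | 0.56 | 0.16 | 0.578 | 0.980 | 0.564 | 0.986 |
| $[1/3,1/\sqrt8]$ | 0.25 | 0.10 | 0.613 | 0.715 | 0.371 | 0.308 |

The table also fixes an auxiliary number $y_0$ and verifies the three inequalities

$$E_1:=2qy_0+2\chi\sqrt{y_0(2+b)}<1,\qquad E_2:=4y_0(1+y_0)\Big(1-\frac{y_0}q\Big)>b,\qquad E_3:=\frac b2+\frac{b^2}{4a^2}<1 .$$

Each entry results from inserting the least favorable endpoint values of $q$, $a$ and $\chi$.

The function $\big(\beta(u)-\beta(0)(1-u)^2\big)/u$ is affine. It equals $4p/V^*-3\le0$ at $u=0$ and $\beta(1)\le0$ at $u=1$. Hence $\beta(w)\le b\ell^2$. Since then $1+s\ge z\ge1/(2\rho)$, the right side of (8) is at most $z(1/\rho-z)$. We obtain

$$1/\rho<z+b\ell^2,\qquad \rho^{-1}E[(X+1)^2;S^c]<bz\ell^2\le bz^2/2. \tag{10}$$

*Step 2: every coefficient $t=t_\mu$ satisfies $t=1$ or $|t|\le2qw$.* By (7), $t\le1$. Suppose that $t<1$ and $j:=|t|/q>2w$.

Put $W=X-tY_\mu$, which is independent of $B_\mu$. The events $\{W-t\in\mathcal I\}$ and $\{W+\lambda t\in\mathcal I\}$ are disjoint, because $j$ exceeds the length of $\mathcal I$. By (7) their probabilities are at least $\rho(1-t)$ and $\rho(1+\lambda t)$. Intersecting them with $\{B_\mu=0\}$ and $\{B_\mu=1\}$, respectively, gives two disjoint subsets of $S^c$:

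- one of probability at least $\rho q(1-t)$, on which $X+1\ge z+t/q$;
- one of probability at least $\rho p(1+\lambda t)$, on which $X+1\ge z-t/q$.

First let $t>0$ and put $y=1-t$. If $y\le y_0\ell^2$, then (P3) and $1/\rho\le2+b$ give $\ell\le E_1\ell$, which is false. So $y\in[y_0\ell^2,1]$. The first subset and (10) give

$$F(y):=qy\big(z+(1-y)/q\big)^2<bz\ell^2 .$$

But $F$ is log-concave on $[y_0\ell^2,1]$, and it exceeds $bz\ell^2$ at both endpoints. Indeed $F(1)=qz^2\ge z\ell$. At the other endpoint,

$$z+\frac{1-y_0\ell^2}q\ \ge\ z\Big(1-\frac{y_0}q\Big)+\frac{1+y_0}q,$$

so $F(y_0\ell^2)\ge E_2z\ell^2$ by the inequality of arithmetic and geometric means. This is a contradiction.

Now let $t=-qj<0$. Disjointness of the two events gives $\rho(2+aj)\le1$. By (10), $aj<b\ell^2\le bz/2$. Thus $\zeta:=j/z<b/(2a)<1$. The two subsets give

$$\frac{E[(X+1)^2;S^c]}{\rho z^2}\ge q(1+qj)(1-\zeta)^2+p(1-pj)(1+\zeta)^2=1-2a\zeta+\zeta^2+j(a-\zeta)(1-a\zeta).$$

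If $\zeta\le a$, we use $j\ge\zeta$ to bound this from below by

$$1-a\zeta-a^2\zeta^2\ge1-b/2-b^2/4>b/2 .$$

If $\zeta>a$, we use $j\le2\zeta$ to bound it from below by $1-\zeta^2$, which exceeds $b/2$ because $E_3<1$. Both cases contradict (10).

*Step 3: the small coefficients.* Let $k$ be the number of coefficients equal to $1$. Then $k\lambda\le s\le1+w$. The corresponding $B_\mu$ vanish on $S$, so $Q:=\rho/q^k\le1$. If $k\lambda\ge\ell$, then $\Delta\le\Delta_k$ and $\rho\Delta^2\le V_k$, contrary to our assumption. Hence $x:=\ell-k\lambda>0$.

For the rest of this step we condition on those $k$ variables being zero. Put $X'=X-k\lambda$ and $s'=s-k\lambda$. Then (P1), (7) and (8) hold for $X',s',Q$ and the remaining coefficients. On $S$ we have $X'\in[x,x+2w]$.

We use a ramp function, as in the concentration inequalities of Stein's method [CS01]. Let

$$\delta=\frac{2w}{1+2pw},\qquad\varphi(u)=\min\big((u-x+\delta)_+,\ \delta+2w\big).$$

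Take a remaining coefficient $t=t_\mu$. By Step 2, $j=|t|/q\le2w$. Let $X^\uparrow$ be the larger of the two values that $X'$ takes as $B_\mu$ varies. By (7), for either sign of $t$, the event $X^\uparrow\in[x,x+2w]$ has probability at least $Q(1+pj)$. Therefore

$$E[tY_\mu\varphi(X')]=p|t|\,E\big[\varphi(X^\uparrow)-\varphi(X^\uparrow-j)\big]\ge p|t|\,Q(1+pj)\min(j,\delta)\ge Q\lambda t^2 .$$

Gaussian integration by parts gives $E[Z\varphi(X')]\ge Q\,EZ^2$. Summing, we get $E[X'\varphi(X')]\ge Qs'$.

On $S$ we have $X'\varphi(X')\le\delta X'+(1+w)(X'-x)$. On $S^c$ we use $X'\varphi(X')\le(\delta+2w)(X'+1)^2/4$ and (8). This yields

$$s'\le\delta s'+(1+w)(s'-x)+\tfrac14(\delta+2w)(2+w)\,(1/Q-1-s').$$

The inequality $\frac14(\delta+2w)(2+w)\le w+\delta$ is equivalent to $pw^2\le\ell$, which holds because $\ell>\lambda$. When we insert it, $s'$ cancels and leaves $(1+w)x\le(w+\delta)(1/Q-1)$. Also $1/Q\ge1+s'\ge1+x$ by (8). Hence

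$$\rho\le\Phi(k):=\frac{q^k}{1+\Gamma(\ell-k\lambda)},\qquad\Gamma:=\max\Big(1,\frac{1+w}{w+\delta}\Big)\ge\frac{1+w}{3w}.$$

*Step 4: comparison with $V^*$.* Let $k_1\ge1$ be the largest integer with $k_1\lambda<\ell$. Since $\Phi$ is log-convex on $[0,k_1]$, we reach a contradiction once we show $\Delta^2\Phi(k)\le V^*$ for $k=k_1$ and for $k=0$.

Let $k=k_1$. Then $x=\ell-k\lambda\in(0,\lambda]$ and $\Delta=\Delta_k+ax$. If $(k+1)\lambda\le1$, convexity in $x$ gives

$$\Delta^2\Phi(k)\le q^k\frac{(\Delta_k+ax)^2}{1+x}\le\max(V_k,V_{k+1}).$$

Otherwise $x+w<\lambda$, and $\omega:=a/\Delta_k\le(1-\lambda)/(1+\lambda^2)$. Then

$$2\omega+\omega^2x\le\frac{2-\lambda-w}{1+\lambda^2}\le\frac{2(1-w)}{1+w^2}\le\frac{1+w}{3w}\le\Gamma,$$

where the third inequality follows from $1-5w+7w^2>0$. Thus $(1+\omega x)^2\le1+\Gamma x$, that is, $\Delta^2\Phi(k)\le V_k$.

Next let $k=0$ and $p\ge0.3$, so that $\lambda\ge3/7$. Then

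$$\big(w^2+\lambda(1+w)\big)(1+2pw)\ge\frac{15+24w+44w^2}{35}>2w .$$

This gives $\Gamma(w+\lambda)\ge1$, which is equivalent to $\Phi(0)\le\Phi(1)$. By convexity $\Phi(0)\le\Phi(k_1)$, and the previous case applies.

Finally let $k=0$ and $p\le0.3$. For $0<u\le1/2$, (9) gives

$$\frac{3u(1-au)^2}{1+3u-u^2}\le\frac{2\sqrt2}3\sqrt u\,(1-au)^2\le\frac{2\sqrt2}3\cdot\frac{16}{25\sqrt{5a}}<\frac{0.27}{\sqrt a}<V^* .$$

Taking $u=1/2$ shows that $\beta(1/2)<0$, so $w<1/2$ by convexity. Taking $u=w$ now gives $\Delta^2\Phi(0)<V^*$. □

**Proof of part 2 of Theorems 3.1 and 3.2:** If the assertion of Theorem 3.1 failed, Lemma 4.6 and Proposition 4.7 would give $8pqc\le V^*$, that is, $c\le\kappa(p)$.

For Theorem 3.2, apply Lemma 4.6 with $\rho_0=1-\varepsilon$. By (8), $s\le\varepsilon/(1-\varepsilon)$. By (P1) and (P2), $\Delta\le1-a|1-s|\le2p+s$. Hence

$$8pqc\le\big(2p+\varepsilon/(1-\varepsilon)\big)^2 .$$

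For $c>p/(2q)$ this is false when $\varepsilon$ is small. □

**Remark 4.8** The upper bound in Theorem 3.1 uses the stability of all the patterns, through (P3). It also concerns exact fixed points only. We do not determine the capacity of the best subnetwork under Newman's notion of storage, where the number of patterns is proportional to $N$.
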